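# Accelerating Coordinate Ascent Variational Inference by Moving Only the Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate ascent variational inference (CAVI) fits a product of $K$ factors to a target distribution by optimizing one factor at a time. For a log-concave target with coordinate condition number $\kappa$, it needs order $K\kappa\log(1/\epsilon)$ updates in the worst case. Known accelerated methods abandon its exact updates and extrapolate entire transport maps. We show that it suffices to translate the factors between updates. For scalar factors, momentum on the means gives convergence in $O(K\sqrt\kappa\log(1/\epsilon))$ iterations. Only $O(K\sqrt{\kappa_c}\log(1/\epsilon))$ of these need to be CAVI updates, where $\kappa_c\le\kappa$ is the condition number of a single conditional distribution. This count does not depend on how strongly the factors are coupled, and it holds even if the target is not strongly log-concave. The same count holds for parameter-expanded variational Bayes with translations. Both results extend to multivariate factors, and both follow from a new inequality that controls the error in the shape of a factor by a relative entropy.

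## 1 Introduction

Mean-field variational inference replaces an intractable distribution by the closest product distribution in relative entropy. Its standard algorithm is CAVI, which repeatedly replaces one factor by the best factor given the others (Blei et al., 2017). The update needs no step size and is often available in closed form.

CAVI is slow when the variables are strongly coupled. Remedies that keep its updates and insert joint moves between them have been used for two decades. Examples are pattern searches (Honkela et al., 2003) and parameter expansion (Qi and Jaakkola, 2006). To our knowledge, none has been shown to improve the global rate of CAVI on general log-concave targets.

Ordinary momentum is difficult to apply, because each coordinate is a probability distribution. An extrapolated density need not be positive, an extrapolated transport map need not be monotone, and the entropy is not smooth in the Wasserstein metric. Translations avoid all three problems, since they preserve entropy. However, they reach only finitely many directions of an infinite-dimensional space. In this paper we prove that CAVI is already fast in all the other directions.

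### 1.1 Related Work

**Convergence of CAVI.** Arnese and Lacker (2024) proved convergence for log-concave targets using optimal transport. Lavenant and Zanella (2024) obtained the rate $(1-1/(K\kappa))^n$ for the random scan and noted that it is tight up to a factor of two in $n$. Power (2026) extended this to non-uniform scans, and Caprio et al. (2026) proved Wasserstein contraction under functional inequalities. These analyses concern CAVI without acceleration.

**Accelerated variational inference.** Jiang et al. (2023) applied accelerated gradient descent to polyhedral families of transport maps. Nylöf et al. (2026) gave an accelerated proximal gradient method on Wasserstein space that covers product measures. These methods update the whole shape of every factor in each iteration. Their iteration counts scale with the square root of a global condition number, which can be $K$ times larger than $\kappa$. Like them, we assume that expectations can be computed exactly. Park et al. (2026) show that, for Gaussian variational inference, pointwise access alone does not permit acceleration.

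**Acceleration with exact block minimization.** Accelerated randomized coordinate descent is due to Nesterov (2012). We use the randomized estimate sequences of Lee and Sidford (2013) and Lu and Xiao (2015). We also use the technique by which Lee et al. (2020) accelerate MAP message passing: an exact block minimization can replace the gradient step, since it makes at least as much progress. Their objective is smooth and their momentum covers every variable, and neither is true here. Separating the costs of two kinds of steps is familiar from gradient sliding (Lan, 2016).

### 1.2 Contributions

We ask whether CAVI can be provably accelerated while keeping its exact updates, and show that it can. The table gives the results for scalar factors, omitting the factor $\log(1/\epsilon)$.

| Method | CAVI updates | Other work |
|---|---|---|
| Random-scan CAVI (Lavenant and Zanella) | $K\kappa$ | none |
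| Recentering (Theorem 2) | $K\sqrt{\kappa_c}$ | one convex problem in $\mathbb R^K$ per update |
| Momentum on the means (Theorem 3) | $K\sqrt{\kappa_c}$ | $K\sqrt\kappa$ expected partial derivatives |

The gap between $\kappa_c$ and $\kappa$ can be arbitrarily large. Consider a lattice field with potential $\sum_{i\sim j}\phi(x_i-x_j)$, where $1\le\phi''\le2$, on a grid of side $\ell$ with fixed boundary. It has $\kappa\asymp\ell^2$ and $\kappa_c\le2$.

For factors of dimension $d$, our bounds lose a factor of $d^2$ and logarithms. Alternatively, they hold with no dependence on $d$ if $\sqrt{\kappa_c}$ is replaced by $\kappa_c^{3/2}$ and $\sqrt\kappa$ by $\sqrt\kappa+\kappa_c^{3/2}$. The main new ingredient is Theorem 1.

### 1.3 Notation

We identify distributions with their densities and write $H(q)=\int q\log q$. For a random vector $X$, let $\bar X=X-\mathbb EX$. Let $\psi(t)=t-1-\log t$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants, which we have not optimized.

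## 2 Coordinate Methods for Mean-Field Inference

### 2.1 Log-Concave Targets

The target is a probability density $\pi=e^{-U}$ on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$, with $d=\max_kd_k$. After rescaling each block by its smoothness constant, we assume that $U\in C^2$ and

$$\nabla^2U\succeq\lambda I,\qquad aI\preceq\nabla^2_{kk}U\preceq I\quad\text{for all }k,$$

where $0\le\lambda\le a\le1$ and $a>0$. Put

$$\kappa=1/\lambda,\qquad \kappa_c=1/a,\qquad \sigma=\sqrt{\kappa_c}.$$

If $\lambda>0$, one can always take $a=\lambda$, so the lower bound on the diagonal blocks is not an extra assumption.

We minimize

$$F(q)=\mathrm{KL}(q\|\pi)=\mathbb E_qU+\sum_kH(q_k)$$

over products $q=q_1\otimes\dots\otimes q_K$ with finite second moments. A minimizer $q^*$ exists if $\lambda>0$ (Arnese and Lacker, 2024). We assume that one exists if $\lambda=0$. Let $m^*$ be its mean, and let $\mathcal G(q)=F(q)-F(q^*)$.

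Let $\mathcal C$ be the class of densities $e^{-V}$ with $V\in C^2$ and $aI\preceq\nabla^2V\preceq I$.

### 2.2 Factor Updates and Translations

For a product $y$, the CAVI update of factor $k$ is the density $\mu_k=e^{-V_k}$, where

$$V_k(x_k)=\mathbb E_{y_{-k}}U(x_k,X_{-k})+\text{const}.$$

It belongs to $\mathcal C$. In particular, the factors of $q^*$ belong to $\mathcal C$, since each is its own update. Define

$$g_k=\mathbb E_y\nabla_kU,\qquad s_k=\mathrm{KL}(y_k\|\mu_k),\qquad g=(g_k)_k,\qquad S=\sum_ks_k.$$

**Lemma 1.** *Replacing $y_k$ by $\mu_k$ lowers $F$ by $s_k$. Translating $y_k$ by $-g_k$ lowers $F$ by at least $|g_k|^2/2$. Consequently, $s_k\ge|g_k|^2/2$.*

*Proof.* As a function of factor $k$, $F$ equals $\mathrm{KL}(\cdot\|\mu_k)$ plus a constant. The translation preserves $H$. Since $\nabla^2V_k\preceq I$ and $\mathbb E_{y_k}\nabla V_k=g_k$, it lowers $\mathbb EV_k$ by at least $|g_k|^2/2$. ∎

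## 3 Accelerating CAVI with Translations

Both algorithms start from a product $q^0$ with factors in $\mathcal C$, such as standard Gaussians. All later factors then lie in $\mathcal C$. We write $m^n$ for the mean of $q^n$.

The first algorithm is the parameter expansion scheme of Qi and Jaakkola (2006), with translations as the auxiliary parameters. It has nothing to tune.

> **Algorithm 1: Recentered CAVI.** For $n=0,1,\dots$:
> 1. Find $t$ minimizing $\mathbb E_{q^n}U(X+t)$, and let $y$ be $q^n$ translated by $t$.
> 2. Draw $k$ uniformly. Obtain $q^{n+1}$ from $y$ by a CAVI update of factor $k$.

The minimum in step 1 exists because the objective is convex and at least $U(m^n+t)$, which is coercive.

The second algorithm replaces this minimization by momentum. It takes a parameter $\Gamma\ge1$.

> **Algorithm 2: CAVI with momentum on the means.** Set $z^0=m^0$, $\gamma_0=1/(2\Gamma^2)$ and $\bar\lambda=\min\{\lambda,\gamma_0\}$. For $n=0,1,\dots$:
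> 1. Choose $\theta_n\in(0,1)$ so that $2K^2\theta_n^2=(1-\theta_n)\gamma_n+\theta_n\bar\lambda=:\gamma_{n+1}$.
> 2. Let $y$ be the translate of $q^n$ with mean $p=\dfrac{\gamma_{n+1}m^n+\theta_n\gamma_nz^n}{\gamma_n+\theta_n\bar\lambda}$.
> 3. Draw $k$ uniformly and compute $g_k=\mathbb E_y\nabla_kU$.
> 4. With probability $\rho_n$, obtain $q^{n+1}$ from $y$ by a CAVI update of factor $k$. Otherwise, obtain it by translating $y_k$ by $-g_k$.
> 5. Let $w=((1-\theta_n)\gamma_nz^n+\theta_n\bar\lambda p)/\gamma_{n+1}$. Obtain $z^{n+1}$ by subtracting $g_k/(2K\theta_n)$ from block $k$ of $w$.

By induction, $\bar\lambda\le\gamma_n\le\gamma_0$, so $2K\Gamma\theta_n\le1$. We allow any $\rho_n\in[2K\Gamma\theta_n,1]$. With $\rho_n=1$, every iteration is a translation followed by an ordinary CAVI update. The only state beyond that of CAVI is the vector $z^n$.

## 4 Main Results

### 4.1 A Shape Inequality

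**Definition 1.** A pair $(\Gamma,\delta)$ with $\Gamma\ge1$ is *admissible* if the following holds. For all $q$, $r$ and $\mu=e^{-V}$ in $\mathcal C$, of a common dimension at most $d$, there is a coupling $(X,Y)$ of $q$ and $r$ such that

$$\Delta:=H(q)-H(r)-\mathbb E\langle\nabla V(X),\bar Y-\bar X\rangle\le\Gamma\,\mathrm{KL}(q\|\mu)+\delta. \tag{1}$$

The left side is the gain, to first order in the potential, from giving $q$ the shape of $r$ while keeping its mean. The relative entropy on the right is the gain from a CAVI update.

**Theorem 1.** *The following pairs are admissible.*

1. *If $d=1$: $\Gamma=C\sigma$ and $\delta=0$.*
2. *For every $d$: $\Gamma=3\sigma^3$ and $\delta=0$.*
3. *For every $d$ and $\delta\in(0,1/2)$: $\Gamma=Cd^2\sigma\log^2(d\sigma/\delta)$.*

The proof is in Appendix A. For intuition about the exponent in part 1, take a factor that is flat on an interval of length $\sigma$ and falls off over unit length at each end. Moving the ends by one unit changes a fraction $1/\sigma$ of the mass. So if a change of width promises a gain of order one, a single update already gains order $1/\sigma$. Smoothness alone would guarantee only $1/\sigma^2$.

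The inequality gives a lower model of $F$ that involves only the means.

**Lemma 2.** *Let $(\Gamma,\delta)$ be admissible, and let $y$ be a product with factors in $\mathcal C$ and mean $p$. Then*

$$\mathcal G(y)\le\langle g,p-m^*\rangle-\frac\lambda2|p-m^*|^2+\Gamma S+K\delta.$$

*Proof.* For each $k$, take the coupling $(X_k,Y_k)$ given by (1) for $(q,r,\mu)=(y_k,q_k^*,\mu_k)$. Take these pairs independent, so that $X\sim y$ and $Y\sim q^*$. Given $(X_k,Y_k)$, the conditional mean of $\nabla_kU(X)$ is $\nabla V_k(X_k)$. The bound $\nabla^2U\succeq\lambda I$ and Jensen's inequality therefore give

$$\mathbb EU(Y)\ge\mathbb EU(X)+\langle g,m^*-p\rangle+\sum_k\mathbb E\langle\nabla V_k(X_k),\bar Y_k-\bar X_k\rangle+\frac\lambda2|p-m^*|^2.$$

Add the entropies and apply (1) to each factor. ∎

### 4.2 Recentered CAVI

**Theorem 2.** *For every admissible $(\Gamma,\delta)$, Algorithm 1 satisfies*

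$$\mathbb E\,\mathcal G(q^n)\le\Big(1-\frac1{K\Gamma}\Big)^n\mathcal G(q^0)+K\delta.$$

*Proof.* After step 1 we have $g=0$ and $\mathcal G(y)\le\mathcal G(q^n)$. Lemma 2 gives $S\ge(\mathcal G(y)-K\delta)/\Gamma$. By Lemma 1, step 2 lowers $F$ by $S/K$ in expectation. Hence

$$\mathbb E\,\mathcal G(q^{n+1})-K\delta\le\Big(1-\frac1{K\Gamma}\Big)\big(\mathbb E\,\mathcal G(q^n)-K\delta\big).\qquad∎$$

The rate does not involve $\lambda$. By parts 1 and 2 of Theorem 1, convergence is linear even when $\lambda=0$.

### 4.3 Momentum on the Means

Let $P_n=\prod_{i<n}(1-\theta_i)$ and $\Phi_n=\mathcal G(q^n)+\frac{\gamma_n}2|z^n-m^*|^2$.

**Theorem 3.** *For every admissible $(\Gamma,\delta)$, Algorithm 2 satisfies $\mathbb E\,\mathcal G(q^n)\le P_n\Phi_0+K\delta$, where*

$$P_n\le\min\left\{\exp\Big(-\frac{n}{K\max\{\sqrt{2\kappa},2\Gamma\}}\Big),\ \Big(1+\frac n{4K\Gamma}\Big)^{-2}\right\}.$$

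*If $\rho_i=2K\Gamma\theta_i$ for all $i$, the first $n$ iterations use at most $2K\Gamma\log(1/P_n)$ CAVI updates in expectation.*

For scalar factors and $\epsilon\le\Phi_0/2$, stop as soon as $P_n\Phi_0\le\epsilon$. Since $\theta_i\le1/2$, we then have $P_n\ge\epsilon/(2\Phi_0)$. Thus expected error $\epsilon$ is reached with

$$O\Big(K\sqrt\kappa\log\frac{\Phi_0}\epsilon\Big)\ \text{iterations}\qquad\text{and}\qquad O\Big(K\sqrt{\kappa_c}\log\frac{\Phi_0}\epsilon\Big)\ \text{CAVI updates}.$$

If $\lambda=0$, the second count is unchanged, and the first becomes

$$O\Big(K\big(\sqrt{\kappa_c\,\mathcal G(q^0)}+|m^0-m^*|\big)/\sqrt\epsilon\Big).$$

For multivariate factors, use part 2 of Theorem 1, or part 3 with $\delta=\epsilon/(2K)$.

#### 4.3.1 Progress in One Iteration

Half of the gain from a CAVI update pays for the momentum step. The other half pays for the term $\Gamma S$ in Lemma 2.

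**Lemma 3.** *Conditionally on the first $n$ iterations, $\mathbb E\Phi_{n+1}\le(1-\theta_n)\Phi_n+\theta_nK\delta$.*

*Proof.* We drop the index $n$ and mark the next iterate by $+$. By Lemma 1, the expected decrease in step 4, given $k$, is at least

$$\rho s_k+(1-\rho)|g_k|^2/2\ \ge\ \rho s_k/2+|g_k|^2/4.$$

Since $\rho\ge2K\Gamma\theta$,

$$\mathbb E\,\mathcal G(q^+)\le\mathcal G(y)-\theta\Gamma S-\frac{|g|^2}{4K}. \tag{2}$$

Next, expand $|z^+-m^*|^2$. Using $\gamma^+=2K^2\theta^2$ and the fact that $w$ is a convex combination of $z$ and $p$, we get

$$\mathbb E\frac{\gamma^+}2|z^+-m^*|^2\le\frac{(1-\theta)\gamma}2|z-m^*|^2+\frac{\theta\bar\lambda}2|p-m^*|^2-\theta\langle g,w-m^*\rangle+\frac{|g|^2}{4K}. \tag{3}$$

Because $y$ is a translate of $q$, convexity of $U$ gives $\mathcal G(y)\le\mathcal G(q)+\langle g,p-m\rangle$. Combine this inequality with Lemma 2, using weights $1-\theta$ and $\theta$. The definitions of $p$ and $w$ imply $p=(1-\theta)m+\theta w$, so

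$$\mathcal G(y)\le(1-\theta)\mathcal G(q)+\theta\langle g,w-m^*\rangle-\frac{\theta\bar\lambda}2|p-m^*|^2+\theta\Gamma S+\theta K\delta. \tag{4}$$

Adding (2), (3) and (4) proves the lemma. ∎

#### 4.3.2 Completing the Proof

*Proof of Theorem 3.* Iterating Lemma 3 gives $\mathbb E\Phi_n\le P_n\Phi_0+K\delta$. The exponential bound on $P_n$ follows from $2K^2\theta_n^2\ge\bar\lambda$.

For the other bound, note that $\gamma_{n+1}\ge\gamma_0P_{n+1}$. Thus $\theta_n\ge\sqrt{P_{n+1}}/(2K\Gamma)$, and

$$P_{n+1}^{-1/2}-P_n^{-1/2}\ge\frac{\theta_n}{2\sqrt{P_{n+1}}}\ge\frac1{4K\Gamma}.$$

Summing over $n$ gives the bound. Finally, $\sum_{i<n}\rho_i=2K\Gamma\sum_{i<n}\theta_i\le2K\Gamma\log(1/P_n)$. ∎

## 5 A Lower Bound on the Number of Iterations

A standard chain construction shows that the total iteration count cannot be improved for general block dimension. Call a method *span-respecting* if each iteration evaluates one $g_k$, and the mean of each factor $k$ always lies in the span of the values of $g_k$ seen so far. The method may be randomized and adaptive.

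On a Gaussian target with identity diagonal Hessian blocks, a CAVI update moves the mean by $-g_k$. So CAVI and Algorithm 2, started at mean zero, are span-respecting on such targets.

**Proposition 1.** *Let $K$ be even, $\kappa\ge2$ and $n\ge1$. There is such a Gaussian target on which every span-respecting method started at $q^0=\mathcal N(0,I)$ satisfies*

$$\mathcal G(q^n)\ge\frac{e^{-8n/(K\sqrt\kappa)}}{2(1+2n/K)}\,\mathcal G(q^0).$$

*Proof.* Pair the blocks. Give each pair coordinates $x_1,\dots,x_T$, with the odd ones in one block and the even ones in the other. Give it the potential

$$\tfrac12|x|^2-\beta\sum_{j<T}x_jx_{j+1}-x_1,\qquad\beta=(1-\lambda)/2.$$

Then $\nabla^2U\succeq\lambda I$. A product $q$ with mean $m$ has $\mathcal G(q)\ge U(m)-\min U$, with equality for $q^0$.

After $t$ iterations on a pair, its mean is supported on the first $t$ coordinates. The minimum of the pair's potential on that subspace is $-\sinh(ts)/(2\beta\sinh((t+1)s))$, where $\cosh s=1/(1-\lambda)$. In particular, $s\le2\sqrt\lambda$.

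As $T\to\infty$, the corresponding relative gap tends to

$$\frac{e^{-2st}}{\sum_{i=0}^te^{-2si}}\ge\frac{e^{-2st}}{t+1}.$$

Choose $T$ so that at least half of this bound holds for all $t\le n$. The bound is convex in $t$, and the average of $t$ over the pairs is $2n/K$. Jensen's inequality finishes the proof. ∎

Relative error $\epsilon\le1/(4\kappa)$ therefore requires $\Omega(K\sqrt\kappa\log(1/\epsilon))$ iterations. These targets have $\kappa_c=1$, so Theorem 3 attains this order with $\Gamma=3$.

## 6 Conclusion

For log-concave targets, the slowdown of CAVI caused by coupling can be removed by moving the means. The shapes then converge at a rate set by the individual conditionals. Our analysis assumes exact expectations and an unconstrained domain, and the constant in part 1 of Theorem 1 is large. We do not know the best dependence on $d$ in part 3, or whether $\sqrt{\kappa_c}$ is tight for Algorithm 1.

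## A Proof of Theorem 1

Write $q=e^{-W}$, $\mu=e^{-V}$ and $\mathrm{KL}=\mathrm{KL}(q\|\mu)$. We use the following standard facts.

- Members of $\mathcal C$ satisfy the Poincaré inequality with constant $\sigma^2$ and are $\sigma^2$-subgaussian. Their covariance lies between $I$ and $\sigma^2I$.
- Talagrand's inequality gives $W_2^2(q,\mu)\le2\sigma^2\mathrm{KL}$.
- Suppose a source potential has Hessian at most $\beta I$ and a target potential has Hessian at least $\alpha I$. Then the Brenier map $T$ is $\sqrt{\beta/\alpha}$-Lipschitz (Caffarelli, 2000). Moreover, $H(\text{source})-H(\text{target})=\mathbb E\log\det\nabla T$.

### A.1 Scalar Factors

Translate so that $V$ is minimized at $0$, and let $b=\mathbb E_qV'$. The argument of Lemma 1 gives $b^2\le2\,\mathrm{KL}$. Write $\|\cdot\|_q$ and $\|\cdot\|_\mu$ for the $L^2$ norms. Since $\int(\sqrt q-\sqrt\mu)^2\le\mathrm{KL}$,

$$\big|\|u\|_q-\|u\|_\mu\big|\le\sqrt{\mathrm{KL}}\qquad\text{whenever }|u|\le1. \tag{5}$$

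For $0\le y\le x$, put $v_{xy}=V(x)-V(y)$. Then

$$v_{xy}\ge\frac{(x-y)^2}{2\sigma^2},\qquad V'(x)\le V'(y)+\sqrt{2v_{xy}},\qquad(x-y)V'(x)\le3\sigma v_{xy}. \tag{6}$$

The first inequality is strong convexity. The second follows from $V'(x)^2-V'(y)^2=2\int_y^xV'V''\le2v_{xy}$. The third combines the first two with $(x-y)V'(y)\le v_{xy}$.

**Lemma 4.** *If $\varphi\in C^1$ and $u=\varphi'$ satisfies $|u|\le1$, then*

$$\mathbb E_q[(V'-b)\varphi-u]\le C\sigma\,\mathrm{KL}+\tfrac12\|u\|_q^2.$$

*Proof.* We may assume $\varphi(0)=0$. Put $c=\mathbb E_\mu\varphi$, $h=V'\cdot(\varphi-c)$ and $\chi(t)=e^t-1-t$. We first show that

$$\mathbb E_\mu\,\chi\Big(\frac{|h|}{24\sigma}\Big)\lesssim\frac{\|u\|_\mu^2}\sigma. \tag{7}$$

By convexity, it suffices to bound the integrals of $\chi(|V'\varphi|/(12\sigma))$ and $\chi(|cV'|/(12\sigma))$. By symmetry, it suffices to integrate over $x\ge0$.

*The first integral.* Define

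$$\Psi(x)=V'(x)\int_0^x|u(y)|\,e^{v_{xy}/4}\,dy.$$

Since $|u|\le1$, (6) gives $v_{xy}/4\ge\frac{V'(x)}{12\sigma}\int_y^x|u|$. Substituting this bound and integrating exactly, we get

$$\Psi(x)\ge12\sigma\big(e^{|V'\varphi|(x)/(12\sigma)}-1\big).$$

As $\chi(t)\le(e^t-1)^2$ for $t\ge0$, the first integrand is at most $\Psi^2/(12\sigma)^2$.

Now $\sqrt{\mu(x)}\,e^{v_{xy}/4}=\sqrt{\mu(y)}\,e^{-v_{xy}/4}$. Cauchy–Schwarz gives

$$\Psi(x)^2\mu(x)\le\Big(V'(x)\int_0^xe^{-v_{xy}/4}dy\Big)\Big(V'(x)\int_0^xe^{-v_{xy}/4}u(y)^2\mu(y)\,dy\Big).$$

By the first two inequalities in (6), the first factor is at most

$$\int_0^x\big(V'(y)+\sqrt{2v_{xy}}\big)e^{-v_{xy}/4}dy\le4+C\int_0^xe^{-v_{xy}/8}dy\lesssim\sigma.$$

The integral of the second factor over $x\ge0$ is at most $4\|u\|_\mu^2$, by Fubini. Hence $\int_0^\infty\Psi^2d\mu\lesssim\sigma\|u\|_\mu^2$, as required.

*The second integral.* Let $\ell=1/\mu(0)\le\sqrt{2\pi}\,\sigma$. Convexity of $V$ gives $\mu([y,\infty))\le\ell\mu(y)$ for $y\ge0$, and likewise on the left. Thus $|c|\le\ell\|u\|_\mu$, and $\eta:=|c|/(12\sigma)\le1$.

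Substitute $v=V(x)-V(0)$ and use $V'\le\sqrt{2v}$. This gives

$$\int_0^\infty\chi(\eta V')\,d\mu\le\eta^2\int_0^\infty V'^2e^{V'}d\mu\le\frac{\eta^2}\ell\int_0^\infty\sqrt{2v}\,e^{\sqrt{2v}-v}dv\lesssim\frac{\|u\|_\mu^2}\sigma.$$

This proves (7).

*Conclusion.* Since $\mathbb E_\mu[V'\varphi]=\mathbb E_\mu u$, the left side of the lemma equals

$$(\mathbb E_q-\mathbb E_\mu)h+(\mathbb E_\mu-\mathbb E_q)u-b\,(\mathbb E_q-\mathbb E_\mu)\varphi.$$

The third term is at most $|b|W_2(q,\mu)\le2\sigma\mathrm{KL}$. By Cauchy–Schwarz and (5), the second is at most

$$\sqrt{\mathrm{KL}}\,(\|u\|_q+\|u\|_\mu)\le5\,\mathrm{KL}+\tfrac14\|u\|_q^2.$$

For the first, apply the Donsker–Varadhan inequality to $h/(24N\sigma)$, where $N\ge1$. Using $\chi(t/N)\le\chi(|t|)/N^2$ and (7), we get

$$(\mathbb E_q-\mathbb E_\mu)h\le24N\sigma\Big(\mathrm{KL}+\mathbb E_\mu\chi\Big(\frac h{24N\sigma}\Big)\Big)\le24N\sigma\,\mathrm{KL}+\frac CN\|u\|_\mu^2.$$

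By (5), $\|u\|_\mu^2\le2\|u\|_q^2+2\,\mathrm{KL}$. Taking $N$ to be a large absolute constant completes the proof. ∎

*Proof of part 1.* Define

$$M(x)=\frac1{q(x)}\int_x^\infty(V'-b)\,dq.$$

This function is positive because $V'$ is strictly increasing. Fubini gives $\mathbb E_q[(V'-b)\varphi]=\mathbb E_q[M\varphi']$ for Lipschitz $\varphi$. For the monotone coupling $Y=R(X)$, it follows that

$$\Delta=\mathbb E_q[\log R'-M(R'-1)]\le\mathbb E_q\psi(M),$$

where we used $\log(MR')\le MR'-1$.

**Step 1: values $M\ge1/2$.** Let $u=\min\{M-1,1\}$ and $Q=\mathbb E_q[(M-1)u]$. Since $u^2\le(M-1)u$, Lemma 4 gives $Q\le C\sigma\mathrm{KL}+Q/2$. As $Q$ is finite, $Q\lesssim\sigma\mathrm{KL}$.

Where $M\ge1/2$, we have $\psi(M)\le(M-1)u$. Where $M<1/2$, we have $\psi(M)\le\log(1/M)$. This second set has $q$-probability at most $4Q$.

**Step 2: values $M<1/2$.** Use the quantile $p=q((-\infty,x])$ as the variable. The functions $\mathcal I=q$ and $\mathcal J=Mq$ have $p$-derivatives $-W'$ and $b-V'$. They are therefore positive and concave on $(0,1)$. For $0<p\le p_0\le1/2$, this gives

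$$\mathcal J(p)\ge\frac p{p_0}\mathcal J(p_0),\qquad\mathcal I(p)\le2\mathcal I(p_0),\qquad\text{hence}\qquad M(p)\ge\frac p{2p_0}M(p_0).$$

Let $M_0$ be the value of $M$ at the median, and let $M_*=\min\{M_0,1/2\}$. The set $\{p<1/2:M(p)<1/2\}$ is a disjoint union of intervals $(p_1,p_0)$ with $M(p_0)\ge M_*$. The average of $\log(p_0/p)$ over each interval is at most $1$. The same argument applies for $p>1/2$. Hence

$$\mathbb E_q\psi(M)\le Q+\min\{4Q,1\}\big(1+\log(2/M_*)\big).$$

If $M_0\ge1/240$, we are done. Otherwise, it suffices to prove $\log(1/M_0)\lesssim\sigma\mathrm{KL}$.

**Step 3: the case $M_0<1/240$.** Let $x_0$ be the median of $q$, and let $\iota=q(x_0)$. We have $\iota\le1$ because $W''\le1$, and $\sup q\le2\iota$ by Step 2. Consequently,

$$2M_0\iota=\mathbb E_q|V'-V'(x_0)|\ge a\,\mathbb E_q|X-x_0|\ge\frac a{8\iota}.$$

It follows that $\log(1/M_0)\le2\log(4\sigma\iota)\le4\sigma\iota$. We finish by showing that $\mathrm{KL}\ge\iota/120$.

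Suppose first that $\mu(0)\le\iota/10$. Concavity gives $\mathcal I(p)\ge2\iota\min\{p,1-p\}$, so $H(q)\ge\log\iota-1$. Thus

$$\mathrm{KL}\ge H(q)-\log\mu(0)\ge\log10-1\ge\iota.$$

Suppose instead that $\mu(0)>\iota/10$. Let $f=\min\{|V'-V'(x_0)|,1\}$, so that $\mathbb E_qf\le2M_0\iota\le\iota/120$. By symmetry, assume $V'(x_0)\le0$. On the set where $x\ge0$ and $V(x)-V(0)\le1/2$, we have $V'\le1$ and hence $f\ge V'$. Therefore

$$\mathbb E_\mu f\ge\mu(0)(1-e^{-1/2})\ge\iota/30.$$

Applying (5) to $\sqrt f$ gives $\mathrm{KL}\ge\iota/120$. ∎

### A.2 The Dimension-Free Bound

*Proof of part 2.* Let $Z\sim\mu$. Let $X=T(Z)$ and $Y=R(Z)$, where $T$ and $R$ are the Brenier maps to $q$ and $r$. Both maps are $\sigma$-Lipschitz. Integration by parts gives

$$B_T:=\mathbb E\operatorname{tr}\psi(\nabla T)=H(q)-H(\mu)+\mathbb E\langle\nabla V(Z),X-Z\rangle\ge0,$$

and similarly for $B_R$. Set

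$$\beta=\mathbb E[V(X)-V(Z)-\langle\nabla V(Z),X-Z\rangle],\qquad G=\nabla V(X)-\nabla V(Z).$$

Then $\mathrm{KL}=\beta+B_T$. Smoothness and convexity give $\mathbb E|G|^2\le2\beta$, and strong convexity gives $\mathbb E|X-Z|^2\le2\sigma^2\beta$. Since $\mathbb E\nabla V(Z)=0$,

$$\Delta=B_T+\mathbb E\langle G,\bar X-\bar Z\rangle-\mathbb E\langle G,\bar Y-\bar Z\rangle-B_R.$$

The second term is at most $2\sigma\beta$. On $(0,\sigma]$ we have $\psi(t)\ge(t-1)^2/(2\sigma)$. With the Poincaré inequality, this yields

$$B_R\ge\frac{\mathbb E|\bar Y-\bar Z|^2}{2\sigma^3}.$$

By Young's inequality, the last two terms of $\Delta$ sum to at most $\sigma^3\beta$. Thus $\Delta\le B_T+3\sigma^3\beta\le3\sigma^3\mathrm{KL}$. ∎

### A.3 Multivariate Factors

*Proof of part 3.* The bound increases with $d$, so we may take the common dimension to be $d$. Translate $q$ and $\mu$ together, and $r$ separately, so that $q$ and $r$ are centered. Let $\Sigma=\operatorname{Cov}(q)$, and apply $\Sigma^{-1/2}$ to all three measures. These operations preserve $\Delta$ and $\mathrm{KL}$.

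Now $q$ is isotropic, and all three Hessians lie between $\sigma^{-2}I$ and $\sigma^2I$. Let $Y=R(X)$, where $R$ is the Brenier map from $q$ to $r$ in these coordinates. It is $\sigma^2$-Lipschitz. Put

$$D=R-\mathrm{id},\qquad A=\nabla D,\qquad B=\mathbb E\operatorname{tr}\psi(I+A),\qquad\Lambda=\log(d\sigma/\delta).$$

**Step 1: tails.** Define

$$\xi=|\Sigma^{-1/2}\nabla W(X)|^2+\frac{|\Sigma^{1/2}X|^2+|\Sigma^{1/2}Y|^2}{\sigma^2},\qquad\zeta=|\Sigma^{-1/2}\nabla V(X)|^2.$$

These are norms in the original coordinates. There, integrating $e^{-W(x)+\langle s,\nabla W(x)\rangle}\le e^{|s|^2/2-W(x-s)}$ shows that $\nabla W$ is 1-subgaussian under $q$. The same holds for $\nabla V$ under $\mu$. A 1-subgaussian vector $N$ satisfies $\mathbb Ee^{|N|^2/4}\le2^{d/2}$. Thus

$$\mathbb Ee^{\xi/12}\le2^{d/2},\qquad\mathbb E_\mu e^{\zeta/4}\le2^{d/2}.$$

Let $t=C_1d\Lambda$ and $\mathcal T=\{\xi>t\}\cup\{|X|>C_1\sqrt d\,\Lambda\}$. Call a quantity *negligible* if it is at most $(C_1d\sigma\Lambda)^Ce^{-C_1\Lambda/C}$, with $C$ independent of $C_1$. For a large absolute constant $C_1$, the finitely many negligible terms below sum to at most $\delta$.

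Isotropic log-concave vectors satisfy $\mathbb P(|X|>s\sqrt d)\le e^{1-s}$ (Lovász and Vempala, 2007, Lemma 5.17). So $\mathbb P(\mathcal T)$ and $\mathbb E(\xi-t)_+$ are negligible. By Donsker–Varadhan, $\mathbb E(\zeta-t)_+$ is at most $4\,\mathrm{KL}$ plus a negligible term.

**Step 2: decomposition.** Let $f=V-W$. Let $f_0$ be $f$ clipped to $[-1/4,1/4]$, and let $\mathcal A=\{|f|\ge1/4\}$. Since $\mathrm{KL}=\mathbb E[e^{-f}-1+f]$,

$$\mathbb Ef_0^2+\mathbb P(\mathcal A)\lesssim\mathrm{KL}.$$

The identity $\mathbb E\operatorname{tr}A=\mathbb E\langle\nabla W,D\rangle$ gives $\Delta=-\mathbb E\langle\nabla f,D\rangle-B$. Integrating the part involving $\nabla f_0$ by parts, we get

$$\Delta=-\mathbb E[\langle\nabla f,D\rangle;\mathcal A]+\mathbb E[f_0\operatorname{tr}A]-\mathbb E[f_0\langle\nabla W,D\rangle]-B. \tag{8}$$

We have $|\langle\nabla f,D\rangle|\lesssim\sigma(\xi+\zeta)$. So the first term is at most $C\sigma t\,\mathrm{KL}$ plus a negligible term.

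For $|s|\le1/4$ and $\alpha>-1$, we have $s\alpha\le\frac12\psi(1+\alpha)+Cs^2$. Applying this to each eigenvalue of $A$ bounds the second term by $B/2+Cd\,\mathrm{KL}$. It remains to bound the third.

**Step 3: a Poincaré inequality.** Let $\omega(s)=\sqrt{1+s^2}-1$, which is comparable to $\min\{s^2,|s|\}$. We claim that

$$\mathbb E\omega(\|A\|_F)\lesssim B,\qquad\mathbb E\omega(|D|)\lesssim\log(2d)\,B. \tag{9}$$

The argument follows Bobkov and Houdré (1997) and Cordero-Erausquin (2017). The first bound holds because $s\mapsto\omega(\sqrt s)$ is concave, hence subadditive, and $\omega(\alpha)\lesssim\psi(1+\alpha)$.

For the second, we use the theorem of Klartag (2023). It states that an isotropic log-concave measure satisfies $\mathbb E|h|\le C\sqrt{\log(2d)}\,\mathbb E|\nabla h|$ for every locally Lipschitz $h$ with median zero. Apply this to $\operatorname{sign}(h)\,\omega(h)$, and use

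$$\min\{|h|,1\}\,s\lesssim\eta\,\omega(h)+\omega(s)/\eta\qquad(0<\eta\le1,\ s\ge0).$$

Choosing $\eta$ to absorb the first term gives $\mathbb E\omega(h)\lesssim\log(2d)\,\mathbb E\omega(|\nabla h|)$. Since $\omega$ is convex and $\omega(2s)\le4\omega(s)$, the same bound holds when $h$ has mean zero.

Take $h=\langle G,D\rangle$ and average over a standard Gaussian vector $G$. We have $\mathbb E_G\omega(\langle G,D\rangle)\gtrsim\omega(|D|)$, and concavity gives $\mathbb E_G\omega(|AG|)\le\omega(\|A\|_F)$. This proves (9).

**Step 4: the third term of (8).** Isotropy implies $W(v)-\min W\le Cd$ for $|v|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). By convexity,

$$|\nabla W(x)|/9\le\langle x,\nabla W(x)\rangle+Cd.$$

Multiply by $\omega(|D|)$ and integrate by parts. Splitting on $\mathcal T$ and using (9), we get

$$\mathbb E[|\nabla W|\,\omega(|D|)]\lesssim d\,\mathbb E\omega(|D|)+\mathbb E\big[|X|\min\{|D|,1\}\|A\|_F\big]\lesssim d\Lambda B+\text{negligible}.$$

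Outside $\mathcal T$, both $|\nabla W|$ and $|\langle\nabla W,D\rangle|$ are at most $C\sigma t$. Treating $|D|\le1$ and $|D|>1$ separately gives $\langle\nabla W,D\rangle^2\lesssim\sigma t\,|\nabla W|\,\omega(|D|)$ there. Hence

$$\mathbb E[\langle\nabla W,D\rangle^2;\mathcal T^c]\le\Gamma_1B+\text{negligible},\qquad\Gamma_1=Cd^2\sigma\Lambda^2.$$

The contribution of $\mathcal T$ to the third term is negligible, by Cauchy–Schwarz and $|\langle\nabla W,D\rangle|\lesssim\sigma\xi$. By Young's inequality, the third term is therefore at most $\frac12\Gamma_1\mathbb Ef_0^2+B/2$ plus a negligible term.

The two terms $B/2$ cancel $-B$ in (8). This leaves $\Delta\le Cd^2\sigma\Lambda^2\,\mathrm{KL}+\delta$. ∎
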